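\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\Mb}{\overline{\mathfrak{M}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Convexity Proof of the Asymptotic Near-Minimaxity\\ of the Shiryaev--Roberts--Pollak Procedure\\ in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Polunchenko's theorem that the randomized Shiryaev--Roberts--Pollak procedure for detecting a drift in Brownian motion attains Pollak's minimax delay to within $O(1/\sqrt{T})$, where $T$ is the mean time to false alarm. The proof rests on one convex function: Jensen's inequality bounds the delay of every procedure from below, and a chord bounds the delay of Pollak's procedure from above. No formula for the quasi-stationary distribution and no optimal stopping theory are needed. The resulting bound holds for every $T>0$ and is of order $(\log T)/T$.
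\end{abstract}

\section{Introduction, problem formulation and main result}\label{sec:intro}

This note concerns the minimax detection of a drift that appears at an unknown moment in a continuously observed Brownian motion. The observations are
\[
X_t=\mu(t-\theta)^+ + W_t,\qquad t\ge0,
\]
where $W$ is a standard Brownian motion, $\mu\neq0$ is known, and the change-point $\theta\in[0,\infty]$ is unknown and nonrandom. To allow randomization, let $U$ be uniform on $[0,1]$ and independent of $X$, and put $\F_t\triangleq\sigma(U;\,X_s,\,s\le t)$. A detection procedure is a stopping time $\tau$ of $(\F_t)$. We write $\Pr_\theta$ for the law of $(U,X)$ and $\EV_\theta$ for its expectation, so that $\Pr_\infty$ describes the absence of a change.

Pollak~\cite{Pollak85} measures the delay of $\tau$ by
\[
\Cb(\tau)\triangleq\sup_{\theta\ge0}\EV_\theta(\tau-\theta\mid\tau\ge\theta),
\]
the supremum being over those finite $\theta$ for which $\Pr_\theta(\tau\ge\theta)>0$. Given a mean time to false alarm $T\in(0,\infty)$, the best possible delay is
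\[
\Cb(T)\triangleq\inf_{\tau\in\Mb_T}\Cb(\tau),
\qquad\text{where}\qquad
\Mb_T\triangleq\{\tau\colon\EV_\infty\tau=T\}.
\]
The bars indicate, as in~\cite{BFS09,Polunchenko18}, that randomized procedures are admitted.

The procedure to be studied is built on the Shiryaev--Roberts (SR) statistic~\cite{Shiryaev63,Roberts66}
\[
\psi_t\triangleq\int_0^t\frac{L_t}{L_\theta}\,d\theta,
\qquad\text{where}\qquad
L_t\triangleq e^{\mu X_t-\mu^2t/2}.
\]
With a headstart $x\ge0$ the statistic becomes $\psi_t^{(x)}\triangleq xL_t+\psi_t$. Let $\tau_A$ and $\tau_A^{(x)}$ be the first times at which $\psi$ and $\psi^{(x)}$, respectively, enter $[A,\infty)$, where $A>0$. It is classical~\cite{Mandl61,PS85} that the limit
\begin{equation}\label{eq:Q}
Q_A(y)\triangleq\lim_{s\to\infty}\Pr_\infty(\psi_s\le y\mid\tau_A>s)
\end{equation}
exists and is the distribution function of a law with a density on $[0,A]$, called the quasi-stationary distribution. The Shiryaev--Roberts--Pollak (SRP) procedure uses $U$ to draw a headstart $Z$ from $Q_A$, and stops at
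\begin{equation}\label{eq:SRP}
\tau_A^*\triangleq\inf\{t\ge0\colon\psi_t^*\ge A\},
\qquad\text{where}\qquad
\psi_t^*\triangleq ZL_t+\psi_t.
\end{equation}

In discrete time, Pollak~\cite{Pollak85} showed that the delay of this procedure exceeds the optimum by $o(1)$ as $T\to\infty$; see~\cite{TPP12} for another proof. The property is called near-minimaxity, or third-order asymptotic optimality. Exact optimality can fail, as the discrete-time examples in~\cite{PT10,Tajer26} show. For Brownian motion, Feinberg and Shiryaev~\cite{FS06} obtained an explicit lower bound on the minimax delay, and Burnaev, Feinberg and Shiryaev~\cite{BFS09} proved that the excess delay of the SRP procedure is $O(1)$. Polunchenko~\cite{Polunchenko18} then established near-minimaxity, with an excess that vanishes at least as fast as $1/\sqrt{\mu^2T}$.

The proof in~\cite{Polunchenko18} takes from~\cite{Polunchenko17} the expression of $Q_A$ through Whittaker functions and a formula for its variance. It transforms the delay by means of identities for those functions, and compares the outcome with the known value of a generalized Bayesian optimal stopping problem. Li and Polunchenko~\cite{LP20} and Banerjee and Polunchenko~\cite{BP23} later found sharper estimates of $Q_A$. The latter paper applies them to the delay, starting from the formula derived in~\cite{Polunchenko18}.

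Our contribution is a proof that needs none of these ingredients. Apart from basic stochastic calculus, it takes for granted only the existence of the law~\eqref{eq:Q}, which is needed to define the procedure. It gives the theorem of~\cite{Polunchenko18} in the following stronger form.

\begin{theorem}\label{thm:main}
Let $\mu\ne0$ and $T>0$, and let $A=A_T$ be such that $\tau_A^*\in\Mb_T$. Then
\begin{equation}\label{eq:main}
0\le\Cb(\tau_A^*)-\Cb(T)
\le\frac{4}{\mu^4T}\log\Bigl(1+\sqrt{\mu^2T}+\frac{\mu^2T}{2}\Bigr)
\le\frac{4}{\mu^2\sqrt{\mu^2T}}.
\end{equation}
In particular, $\Cb(\tau_{A_T}^*)-\Cb(T)\to0$ as $T\to\infty$.
\end{theorem}

\section{Summary of the standard facts used}\label{sec:facts}

We use three facts about the SR statistic and two about the SRP procedure. None is new, but each takes only a few lines, so we prove them all. Throughout, $\rho\triangleq\mu^2/2$.

The first fact comes from averaging the delay over the change-point; cf.~\cite{FS06} and~\cite[Lemma~1.1]{BM16}. By Girsanov's theorem, for $\theta\le t$ the density of $\Pr_\theta$ with respect to $\Pr_\infty$ on $\F_t$ is $L_t/L_\theta$. Tonelli's theorem therefore gives, for every procedure $\tau$,
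\begin{equation}\label{eq:average}
\int_0^\infty\EV_\theta(\tau-\theta)^+\,d\theta
=\int_0^\infty\!\!\int_0^t\Pr_\theta(\tau>t)\,d\theta\,dt
=\EV_\infty\int_0^\tau\psi_t\,dt.
\end{equation}
Since $\Pr_\theta=\Pr_\infty$ on $\F_\theta$, we have $\EV_\theta(\tau-\theta)^+\le\Cb(\tau)\,\Pr_\infty(\tau\ge\theta)$. Integrating over $\theta$,
\begin{equation}\label{eq:any}
T\,\Cb(\tau)\ge\EV_\infty\int_0^\tau\psi_t\,dt
\qquad\text{for all }\tau\in\Mb_T.
\end{equation}

The second fact concerns the functions
\[
g(x)\triangleq\frac1\rho\int_0^\infty e^{-s}\log(1+\rho sx)\,ds
\qquad\text{and}\qquad
V(x)\triangleq\int_0^xg(u)\,du,\qquad x\ge0.
\]
(The function $g$ appears in~\cite{FS06,Polunchenko18} in terms of the exponential integral; for the present form see, e.g.,~\cite[(2.2)]{LP20}.) Integration by parts and differentiation under the integral sign give, respectively,
\[
g(x)=\int_0^\infty\frac{x\,e^{-s}}{1+\rho sx}\,ds
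\qquad\text{and}\qquad
g'(x)=\int_0^\infty\frac{s\,e^{-s}}{1+\rho sx}\,ds>0.
\]
Hence $V$ is a convex $C^2$ function on $[0,\infty)$ with $V(0)=0$ and
\begin{equation}\label{eq:ode}
V'(x)+\rho x^2V''(x)=x.
\end{equation}
Jensen's inequality for the logarithm and the inequality $1+cz\le c(1+z)$ show, respectively, that
\begin{equation}\label{eq:log}
\rho g(x)\le\log(1+\rho x)
\qquad\text{and}\qquad
\rho\,[g(cx)-g(x)]\le\log c\quad\text{for }c\ge1.
\end{equation}

The third fact is Dynkin's formula. Let $Y$ be either $\psi$ or $\psi^*$. Let $\sigma$ be a stopping time such that $\EV_\infty\sigma<\infty$ and $Y$ is bounded by a constant on $[0,\sigma]$. Then
\begin{equation}\label{eq:dynkin}
\EV_\infty(Y_\sigma-Y_0)=\EV_\infty\sigma
\qquad\text{and}\qquad
\EV_\infty[V(Y_\sigma)-V(Y_0)]=\EV_\infty\int_0^\sigma Y_t\,dt.
\end{equation}
Indeed, It\^o's formula gives $dY_t=dt+\mu Y_t\,dX_t$ and then, by~\eqref{eq:ode}, $dV(Y_t)=Y_t\,dt+\mu Y_t\,g(Y_t)\,dX_t$. Under $\Pr_\infty$ both stochastic integrals over $[0,\sigma]$ have mean zero, because their integrands are bounded and $\sigma$ is integrable.

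We turn to the SRP procedure, and to the two properties for which Pollak~\cite{Pollak85} designed it. The first is quasi-stationarity:
\begin{equation}\label{eq:qs}
\Pr_\infty(\psi_t^*\le y,\ \tau_A^*>t)=Q_A(y)\,\Pr_\infty(\tau_A^*>t),
\qquad t\ge0,\quad 0\le y\le A.
\end{equation}
To check it, fix $t$, put $h_y(x)\triangleq\Pr_\infty(\psi_t^{(x)}\le y,\,\tau_A^{(x)}>t)$, and let $Q^s(y)$ be the conditional probability in~\eqref{eq:Q}. The Markov property gives $\int h_y\,dQ^s=Q^{s+t}(y)\int h_A\,dQ^s$. Each $h_y$ is bounded and nonincreasing, hence continuous $Q_A$-almost everywhere, so letting $s\to\infty$ yields~\eqref{eq:qs}.

The second property is that the procedure is an equalizer. Under $\Pr_\theta$ the process $(X_{\theta+t}-X_\theta)_{t\ge0}$ is a Brownian motion with drift $\mu$, independent of $\F_\theta$. By~\eqref{eq:qs}, given $\tau_A^*>\theta$ the statistic $\psi_\theta^*$ has the law $Q_A$, so the procedure starts afresh at time $\theta$:
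\[
\EV_\theta(\tau_A^*-\theta)^+=\Pr_\infty(\tau_A^*>\theta)\,\EV_0\tau_A^*.
\]
Thus $\Cb(\tau_A^*)=\EV_0\tau_A^*$. Integrating over $\theta$ and using~\eqref{eq:average}, we get equality in~\eqref{eq:any}:
\begin{equation}\label{eq:equalizer}
T\,\Cb(\tau_A^*)=\EV_\infty\int_0^{\tau_A^*}\psi_t\,dt
\qquad\text{if }\tau_A^*\in\Mb_T.
\end{equation}
Note that the integrand here is $\psi$, the statistic \emph{without} a headstart.

\section{Proof of the near-minimaxity of the SRP procedure}\label{sec:proof}

Fix $T>0$ and $A$ such that $\tau^*\triangleq\tau_A^*\in\Mb_T$. The plan is to trap both $\Cb(T)$ and $\Cb(\tau^*)$ between two values of the function $V(x)/x$, at $x=T$ and at $x=A$, and then to show that $A$ is close to $T$. The delay of the SRP procedure is never computed. It is enough that, when the procedure stops, the statistic without a headstart has mean $T$ and lies in $[0,A]$.

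\begin{lemma}\label{lem:sandwich}
We have
\[
\frac{V(T)}{T}\le\Cb(T)\le\Cb(\tau^*)\le\frac{V(A)}{A}.
\]
\end{lemma}

\begin{proof}
Let $\tau\in\Mb_T$ and $\sigma_n\triangleq\tau\wedge\tau_n$, where $\tau_n$ is the first time $\psi$ reaches the level $n$. By~\eqref{eq:any}, by~\eqref{eq:dynkin} with $Y=\psi$, and by Jensen's inequality,
\[
T\,\Cb(\tau)\ge\EV_\infty\int_0^{\sigma_n}\psi_t\,dt
=\EV_\infty V(\psi_{\sigma_n})
\ge V(\EV_\infty\psi_{\sigma_n})
=V(\EV_\infty\sigma_n).
\]
The paths of $\psi$ are continuous, so $\sigma_n\uparrow\tau$ and the right-hand side tends to $V(T)$. This proves the first inequality. The second holds because $\tau^*\in\Mb_T$.

For the third, \eqref{eq:SRP} gives $0\le\psi_t\le\psi_t^*\le A$ for $t\le\tau^*$, so~\eqref{eq:dynkin} applies with $Y=\psi$ and $\sigma=\tau^*$. On $[0,A]$ the convex function $V$ lies below its chord $x\mapsto xV(A)/A$. Hence, by~\eqref{eq:equalizer},
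\[
T\,\Cb(\tau^*)=\EV_\infty V(\psi_{\tau^*})
\le\frac{V(A)}{A}\,\EV_\infty\psi_{\tau^*}
=\frac{V(A)}{A}\,T.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:threshold}
We have $0\le\rho\,(A-T)\le\log\bigl(1+\sqrt{2\rho T}+\rho T\bigr)$.
\end{lemma}

\begin{proof}
Put $m\triangleq\EV_\infty Z\ge0$, and apply~\eqref{eq:dynkin} with $Y=\psi^*$ and $\sigma=\tau^*$, so that $Y_0=Z$ and $Y_\sigma=A$. The first identity gives $A-m=T$. By~\eqref{eq:qs}, $\EV_\infty(\psi_t^*;\,\tau^*>t)=m\,\Pr_\infty(\tau^*>t)$. The second identity and the convexity of $V$ therefore give
\[
mT=\EV_\infty\int_0^{\tau^*}\psi_t^*\,dt
=\EV_\infty[V(A)-V(Z)]
\le g(A)\,\EV_\infty(A-Z)=g(A)\,T.
\]
So $m\le g(A)$, and by~\eqref{eq:log} the number $y\triangleq\rho m=\rho\,(A-T)\ge0$ satisfies
\[
1+y+\frac{y^2}{2}\le e^y\le1+\rho A=1+y+\rho T.
\]
Comparing the two ends gives $y\le\sqrt{2\rho T}$, and then $e^y\le1+\sqrt{2\rho T}+\rho T$.
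\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $V(x)/x=\int_0^1g(ux)\,du$, and $A\ge T$ by Lemma~\ref{lem:threshold}. Hence Lemma~\ref{lem:sandwich} and~\eqref{eq:log} give
\[
0\le\Cb(\tau^*)-\Cb(T)
\le\int_0^1[g(uA)-g(uT)]\,du
\le\frac1\rho\log\frac AT
\le\frac{A-T}{\rho T}.
\]
Since $\rho=\mu^2/2$, Lemma~\ref{lem:threshold} turns this into the logarithmic bound in~\eqref{eq:main}. The last inequality in~\eqref{eq:main} is $\log(1+r+r^2/2)\le r$ with $r=\sqrt{\mu^2T}$.
\end{proof}

We end by relating these steps to earlier work. The comparison with a lower bound follows the outline of~\cite{BFS09,Polunchenko18}, and $V(T)/T$ is the bound of Feinberg and Shiryaev~\cite{FS06} in another form. Our derivation of it is a variant of the usual verification argument; truncating a competing procedure at a level of the statistic is a device used, for example, by Moustakides~\cite{Moustakides04} for the CUSUM procedure. The main simplification is the chord bound in Lemma~\ref{lem:sandwich}, which we have not seen elsewhere. It replaces the Whittaker-function computation of~\cite[Lemma~3.1]{Polunchenko18}.

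Lemma~\ref{lem:threshold} replaces the estimate of $A-T$ that~\cite{Polunchenko18} draws from the variance of $Q_A$. The identity $A-T=\EV_\infty Z$ is noted there as well. The inequality $A-T\le g(A)$ can also be obtained by integrating a lower bound on $Q_A$ from~\cite{LP20,BP23}; see~\cite[(19) and~(22)]{BP23}. We therefore claim no priority for that inequality or for the logarithmic rate it yields, and we do not address whether this rate is sharp.

Finally, the estimates in~\cite{Polunchenko18} add up to the bound $(2/\mu^2)(2/r+1/r^2)$ on the excess delay, where $r=\sqrt{\mu^2T}$. Both bounds in~\eqref{eq:main} are smaller for every $T>0$. For example, with $\mu=1$ the guaranteed excess drops from $0.42$ to less than $0.165$ at $T=100$, and from $0.0402$ to less than $0.0035$ at $T=10^4$.

\end{document}
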